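# EXACT MINIMIZATION OF THE TWO-PARAMETER QUADRATIC MODEL IN A THREE-TERM CONJUGATE GRADIENT METHOD: A SHARP CONVERGENCE THRESHOLD AND FAILURE ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Andrei's algorithm TTSCAL obtains its direction $-g+as+by$ from a two-parameter quadratic model in which two curvature terms are estimated. We study the method that uses the true curvature, that is, the model matrix $\nabla^2f/\omega$, without Powell's restart test. For $C^2$ functions of at least three variables with Hessian spectrum in $[\mu,L]$, $\mu>0$, its convergence under Wolfe line searches, with non-descent directions safeguarded, is guaranteed if and only if $\sqrt L-\sqrt\mu<2\sqrt{2\omega}$. At and beyond this threshold it can converge to a non-stationary point, with exact line searches and descent directions throughout. The same happens on an open set of strictly convex quadratic problems in three variables, which TTSCAL solves in three exact steps. When uphill directions are reversed and line searches are exact, failure can be typical: on a convex quadratic in three variables whose distinct eigenvalues satisfy $2\lambda_2>\lambda_1+\lambda_3$, almost every starting point leads to failure once $\omega$ is small enough.*

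**Keywords:** Unconstrained optimization, Three-term conjugate gradient, Two-parameter quadratic model, Global convergence, Counterexample

## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in R^n}f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, with $\mu>0$. We denote this class by $\mathcal F(\mu,L)$. A three-term conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$ along

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steps satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\, g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma\, g_k^Ts_k, \tag{1.3}$$

with fixed $0<\rho<1/2$ and $\rho\le\sigma<1$.

Yuan and Stoer [11] chose directions by minimizing a quadratic model over a small linear subspace containing the gradient. Andrei [1, 2] adapted this idea to (1.2). There the coefficient of the gradient is frozen, so the model is minimized over an *affine* plane. In his algorithm TTSCAL [2] the model matrix obeys $B_{k+1}s_k=\omega^{-1}y_k$, and the unknown numbers $y_k^TB_{k+1}y_k$ and $g_{k+1}^TB_{k+1}y_k$ are replaced by rough estimates.

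The natural way to improve this construction is to improve the two estimates. The end point of such an effort is $B_{k+1}=\omega^{-1}\nabla^2f(x_{k+1})$, which satisfies the same secant equation on quadratics and costs two Hessian-vector products per iteration. We call the resulting method TTEX and determine how far the descent and convergence claims of [2] extend to it. As in the convergence theorems of [2], we use neither Powell's restart test [9] nor an acceleration step. The answer depends on

$$\Delta=\sqrt L-\sqrt\mu .$$

- Descent is guaranteed if $\Delta<2\sqrt\omega$. The constant 2 cannot be increased (Proposition 2.2 and Theorem 5.1(a)).
- For $n\ge3$, convergence on all of $\mathcal F(\mu,L)$ holds if and only if $\Delta<2\sqrt{2\omega}$ (Theorems 4.1 and 5.1(b)).
- With $\omega=1$ and exact line searches, TTEX fails on an open set of strictly convex quadratic problems in $R^3$, although all its directions are descent directions (Theorem 5.2).
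- Take a quadratic in $R^3$ with eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$ and $2\lambda_2>\lambda_1+\lambda_3$. With exact line searches and uphill directions reversed, almost every starting point leads to failure for all sufficiently small $\omega$ (Theorem 5.3).

Our descent threshold is the counterpart of a condition obtained by Babaie-Kafaki and Ghanbari [3] for the two-term Dai-Liao direction [5]. We know of no earlier form of the convergence threshold or of the quadratic examples. The non-convergence examples of Powell [10] and Diao [6] use nonconvex functions. The example of Liu, Wang, Wen, Zhang and Yuan [7] for the DFP method is uniformly convex, but it is not quadratic and it relies on inexact steps.

Section 2 treats the exact model and Section 3 states the algorithm. Section 4 proves convergence below the threshold. Section 5 constructs the examples.

## 2. The exact two-parameter quadratic model

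Let $\omega>0$, $H_k=\nabla^2f(x_k)$ and $V_k=\operatorname{span}\{s_k,y_k\}$. We define $d_{k+1}$ as the unique minimizer of

$$\Phi_{k+1}(d)=g_{k+1}^Td+\frac1{2\omega}d^TH_{k+1}d$$

over $-g_{k+1}+V_k$. Equivalently,

$$g_{k+1}+d_{k+1}\in V_k,\qquad \omega g_{k+1}+H_{k+1}d_{k+1}\perp V_k. \tag{2.1}$$

On a quadratic, (2.1) includes the Dai-Liao conjugacy condition $y_k^Td_{k+1}=-\omega s_k^Tg_{k+1}$.

Replacing $(f,\omega)$ by $(f/\omega,1)$ divides every direction by $\omega$ and leaves the admissible iterates unchanged. **In proofs we therefore take $\omega=1$ unless $\omega$ is displayed.** In this section $g\ne0$, $H$ and $d$ stand for $g_{k+1}$, $H_{k+1}$ and $d_{k+1}$.

**Proposition 2.1.** *Let $f\in\mathcal F(\mu,L)$ and $\omega=1$. Then*

$$Q(d):=\|g\|^2+g^Td+g^THd+d^THd=0, \tag{2.2}$$

$$\frac{\|g\|}{1+L}\le\|d\|\le\frac{1+L}{\mu}\|g\|. \tag{2.3}$$

**Proof.** By (2.1), $(g+Hd)^T(g+d)=0$, which is (2.2). Hence $\|g\|^2+\mu\|d\|^2\le(1+L)\|g\|\|d\|$, and both bounds follow. ■

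We also need a classical inequality of Kantorovich type. Put $\nu=\sqrt{\mu L}$. For a unit vector $p$ and $m=p^THp$, the relation $(LI-H)(H-\mu I)\succeq0$ gives

$$\|Hp-mp\|^2\le(L-m)(m-\mu)=\Delta^2m-(m-\nu)^2. \tag{2.4}$$

Consequently,

$$|g^THp|\le\Delta\,\|g\|\,(p^THp)^{1/2}\qquad\text{for every }p\perp g. \tag{2.5}$$

**Proposition 2.2.** *If $f\in\mathcal F(\mu,L)$ and $\Delta<2\sqrt\omega$, then $g^Td<0$, whatever the line search.*

**Proof.** Otherwise the segment from $-g$ to $d$ contains a point $p\perp g$. The convex function $Q$ vanishes at both ends, so $Q(p)\le0$. But (2.5), with $t=(p^THp)^{1/2}$, gives $Q(p)\ge\|g\|^2-\Delta\|g\|t+t^2>0$. ■

**Remark 2.1.** The descent argument in [2, Proposition 2.1] compares $\Phi_{k+1}(d_{k+1})$ with $\Phi_{k+1}(0)$. In general the affine plane does not contain $0$, so this comparison is not available. Theorem 5.1(a) shows that the minimizer can point uphill.

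## 3. TTEX algorithm

Since descent is not automatic, the algorithm contains a safeguard.

| | |
|---|---|
| Step 1. | Given $x_0$ and $\omega>0$, put $d_0=-g_0$ and $k=0$. |
| Step 2. | If $g_k=0$, stop. |
| Step 3. | Let $\tilde d_k$ be $d_k$, $-d_k$ or $-g_k$ according as $g_k^Td_k$ is negative, positive or zero. |
| Step 4. | Find $x_{k+1}=x_k+\alpha_k\tilde d_k$, $\alpha_k>0$, satisfying (1.3). |
| Step 5. | Obtain $d_{k+1}$ from (2.1), increase $k$ by one and return to Step 2. |

Exact line searches are admissible on $\mathcal F(\mu,L)$ when $\rho\le\mu/(2L)$, and on quadratics for every $\rho<1/2$. After an exact search the acceleration factor of [2] equals 1, so that device would not alter any of our examples.

## 4. Convergence analysis

One direction can be almost orthogonal to the gradient as soon as $\Delta>2\sqrt\omega$. Two consecutive directions of this kind must also be almost conjugate, and this requires a wider spectrum.

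**Theorem 4.1.** *Let $f\in\mathcal F(\mu,L)$, and suppose that $\Delta<2\sqrt{2\omega}$ or $n\le2$. Then TTEX either stops at the minimizer $x^*$ or converges to it R-linearly.*

**Proof.** Suppose that the algorithm does not stop, and let $\chi_k=-g_k^Ts_k/(\|g_k\|\|s_k\|)$. Uniform convexity and $f(x_{k+1})\le f(x_k)$ give

$$\|s_k\|\le\frac{2}{\mu}\chi_k\|g_k\|,\qquad\|y_k\|\le\frac{2L}{\mu}\chi_k\|g_k\|. \tag{4.1}$$

The second Wolfe condition gives $L\|s_k\|\ge(1-\sigma)\chi_k\|g_k\|$. The first then yields

$$f(x_k)-f(x_{k+1})\ge\frac{\rho(1-\sigma)}{L}\chi_k^2\|g_k\|^2\ge\frac{2\mu\rho(1-\sigma)}{L}\chi_k^2\,\big(f(x_k)-f(x^*)\big).$$

It therefore suffices to prove that $\liminf(\chi_k+\chi_{k+1})>0$.

Assume that $\chi_k+\chi_{k+1}\to0$ along a subsequence. Eventually neither of these two steps is a gradient step, so $s_k\parallel d_k$ and $s_{k+1}\parallel d_{k+1}$. The iterates are bounded. By (2.3) and (4.1), along a further subsequence,

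$$H_k,\,H_{k+1}\to H,\qquad\frac{g_k}{\|g_k\|},\,\frac{g_{k+1}}{\|g_k\|}\to g,\qquad\frac{d_k}{\|g_k\|}\to d,\qquad\frac{d_{k+1}}{\|g_k\|}\to d'.$$

Here $\|g\|=1$, and $d,d'$ are nonzero and orthogonal to $g$. Since $d_k\in V_k$, (2.1) gives $(g+Hd')^Td=0$, that is, $d^THd'=0$. This is impossible if $n\le2$.

For general $n$, put $p=d+d'$ and $t^2=p^THp=d^THd+d'^THd'$. Adding the limits of (2.2) for $d$ and $d'$, and using (2.5), we obtain

$$0=2+g^THp+t^2\ge2-\Delta t+t^2.$$

The right-hand side is positive because $\Delta^2<8$, a contradiction. ■

**Remark 4.1.** The proof allows additional gradient restarts at arbitrary iterations. With Powell's test, convergence holds for every $\Delta$: if $\chi_k$ is small, then (4.1) activates the test and $\chi_{k+1}=1$.

## 5. Examples and discussions

Throughout this section $n=3$ and all line searches are exact. We first show that on $q(x)=\frac12x^TAx$, $A\succ0$, the iteration is a sequence of plane rotations.

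A *frame* is a matrix $U=(u,v,w)$ with $U^TAU=I$. The matrix of $A$ in this basis is

$$T=U^{-1}AU=U^TA^2U=\begin{pmatrix}T_{11}&c&h\\c&T_{22}&l\\h&l&z\end{pmatrix}.$$

We say that the iteration is in *state* $T$ at $x_k$ if $x_k$ and $s_{k-1}$ are nonzero multiples of $w$ and $v$, respectively. Define

$$F=zc^2-chl+\omega l^2,\qquad G=zc^2-chl+\omega h^2,\qquad E=l\,\big(hl-(z-\omega)c\big). \tag{5.1}$$

For $E\ne0$, let $\theta=\arctan(F/E)$, and let $\Psi(T)$ be the matrix belonging to the frame

$$(v,\ \ u\cos\theta+w\sin\theta,\ \ w\cos\theta-u\sin\theta).$$

Its entries are

$$\begin{aligned}
c^+&=c\cos\theta+l\sin\theta,& l^+&=h\cos2\theta+(z-T_{11})\sin\theta\cos\theta,\\
h^+&=l\cos\theta-c\sin\theta,& z^+&=z-h\sin2\theta-(z-T_{11})\sin^2\theta,\\
T_{11}^+&=T_{22},&T_{22}^+&=T_{11}+z-z^+.
\end{aligned} \tag{5.2}$$

If $F=0$, then $\Psi$ only interchanges the indices 1 and 2. This interchange swaps $F$ and $G$.

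**Proposition 5.1.** *Suppose that the state at $x_k$ is $T$, with $l\ne0$. Then $g_k^Td_k$ has the sign of $-F$. If $EF\ne0$, the next state is $\Psi(T)$ and $q(x_{k+1})=q(x_k)\cos^2\theta$. If $EF\neq0$ also at all later states and the angles are absolutely summable, then the iterates converge to a nonzero point.*

**Proof.** By homogeneity take $x_k=w$. Let $D$ be the coordinate vector of $d_k$ in the frame. Conditions (2.1) become

$$D+Te_3\in\operatorname{span}\{e_2,Te_2\},\qquad \omega e_3+D\perp e_2,\ Te_2.$$

Thus $D=(-h+bc,\ 0,\ -z+bl)$ with $b=(ch+l(z-\omega))/(c^2+l^2)$. This gives

$$d_k=-\frac{Eu+Fw}{c^2+l^2},\qquad g_k^Td_k=-\frac{F}{c^2+l^2}.$$

The exact search leads to $x_{k+1}=\cos\theta\,(w\cos\theta-u\sin\theta)$. If the angles are absolutely summable, the frames converge and the product of the cosines is positive. ■

Call a vector $p$ *cyclic* for $A$ if $p,Ap,A^2p$ are independent. Suppose that $g_0$ is cyclic. Since $g_1\in V_0$, the first two steps on $q$ are those of the linear conjugate gradient method, and $x_2\ne0$. The frame at $x_2$ is obtained by $A$-orthonormalizing $g_0,Ag_0,A^2g_0$. Hence the state at $x_2$ has $h=0$ and $cl\ne0$, and it does not depend on $\omega$.

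Other states can be reached by changing $q$ far from its minimizer.

**Proposition 5.2.** *Let $\mu<L$. Let $T$ be symmetric with spectrum in $[\mu,L]$, with $l\ne0$ and with $e_1$ cyclic. Then there are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ and a point $x_0$ with the following properties. The directions $d_0,d_1$ are descent directions, and their exact steps satisfy (1.3). The function $f$ equals a quadratic $q$ near $\{x:q(x)\le q(x_1)\}$. The state at $x_2$ is $T$.*

**Proof.** Write $T=O^TAO$ with $O$ orthogonal and $A=\operatorname{diag}(\lambda_i)$, and take the frame $U=A^{-1/2}O$. Then $u$ is cyclic for $A$, so none of its components is zero. Put $x_2=w$ and $x_1=w-(z/l)v$. The gradients $g_1=Ax_1$ and $g_2=Aw$ satisfy $g_1\perp u$ and $g_2\perp u,v,g_1$. Therefore

$$\operatorname{span}\{u,g_1\}=\operatorname{span}\{u,v\}. \tag{5.3}$$

Let $\psi:R\to[0,1]$ be smooth, compactly supported and equal to 1 on a large interval about 0. Define $f(\xi)=\sum_i\phi_i(\xi_i)$ by

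$$\phi_i(0)=\phi_i'(0)=0,\qquad\phi_i''=\lambda_i\psi+m_i(1-\psi).$$

If the interval is large enough, $f=q$ near the stated level set.

Put $x_0=x_1+Su$ and $\bar\lambda=(\mu+L)/2$. The equation $\nabla f(x_0)=\bar\lambda Su$ says that the mean of $\phi_i''$ between $(x_1)_i$ and $(x_0)_i$ equals $\bar\lambda-(g_1)_i/(Su_i)$. This mean is affine in $m_i$ and tends to $m_i$ as $S\to\infty$. For large $S$ the equation therefore has a solution, and $m_i\to\bar\lambda$. In particular $f\in\mathcal F(\mu,L)$.

The first search ends at $x_1$ because $g_1\perp u$. It satisfies (1.3) for large $S$, since $(f(x_0)-f(x_1))/|g_0^Ts_0|\to1/2$. The plane $-g_1+V_0$ is the subspace (5.3), on which the model is minimized by $d_1=(z/l)v$. This is a descent direction, and the second search ends at $x_2$. ■

All later exact steps stay in the level set, so the runs on $f$ and on $q$ agree from $x_2$ on. We can now prove that both thresholds are sharp.

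**Theorem 5.1.** *(a) If $\Delta>2\sqrt\omega$, there are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on $R^3$ and a starting point for which TTEX with exact line searches gives $g_2^Td_2>0$.*

*(b) If $\Delta\ge2\sqrt{2\omega}$, there are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on $R^3$ and a starting point for which TTEX with exact line searches satisfies $g_k^Td_k<0$ and (1.3) for all $k$, and converges to a non-stationary point.*

**Proof.** (a) Choose $\mu<\mu'<L'<L$ whose corresponding constants $\Delta',\nu'$ satisfy $\Delta'>2$. The matrix with

$$c=l=0,\qquad z=T_{22}=\nu',\qquad T_{11}=\nu'+\Delta'^2,\qquad h=\Delta'\sqrt{\nu'}$$

has eigenvalues $\mu',\nu',L'$. Change $(c,l)$ to $(\varepsilon,\varepsilon h/2)$. For small $\varepsilon\neq0$ the spectrum stays in $(\mu,L)$, and $F=\varepsilon^2\nu'(1-\Delta'^2/4)<0$. An arbitrarily small further perturbation makes $e_1$ cyclic. Now apply Propositions 5.2 and 5.1.

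(b) Decreasing $L$, we may assume that $\Delta^2=8$. Put $r=\sqrt\nu$ and

$$T_*=\begin{pmatrix}\nu+6&2&2r\\2&\nu+6&2r\\2r&2r&\nu\end{pmatrix}.$$

The vector $(1,-1,0)$ belongs to the eigenvalue $\nu+4=(\mu+L)/2$. The other two eigenvalues have sum $2\nu+8$ and product $\nu^2$, so they are $\mu$ and $L$. Their eigenvectors have the form $(1,1,\cdot)$. Thus $e_1$ is cyclic.

At $T_*$ we have $F=G=0$ and $E=4r(1+\nu)$, so $\Psi(T_*)=T_*$. By Propositions 5.1 and 5.2, it suffices to find an orbit of $\Psi$ tending to $T_*$ with $F>0$ and summable angles. We work on the manifold of symmetric matrices with the spectrum of $T_*$.

*The linear part.* Use the local coordinates $p\in R^3$ given by $T=\exp(-K)\,T_*\exp(K)$, where $K$ is skew-symmetric with $K_{31}=p_1$, $K_{32}=p_2$, $K_{21}=p_3$. To first order,

$$\delta z=-4r(p_1+p_2),\qquad\delta h=-6p_1-2p_2+2rp_3,$$

$$\delta F=4\,\delta z-4r\,\delta h=8r(p_1-p_2-rp_3).$$

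The interchange of indices maps $p$ to $(p_2,p_1,-p_3)$, so $\delta G=-\delta F$. The rotation adds $\theta$ to $p_1$ to first order. With $\gamma=2/(1+\nu)$, the derivative of $\Psi$ at $T_*$ is therefore

$$Jp=\big(p_2,\ \ p_1+\gamma(p_1-p_2-rp_3),\ \ -p_3\big).$$

Its eigenvalues are $1$, $-1$ and $-1-\gamma$. The vector $e=-(1,1,0)/(8r)$ satisfies $Je=e$, $\delta z(e)=1$ and $\delta F(e)=0$.

*An approximately invariant curve.* We use the parameterization method for parabolic fixed points (cf. [4]). For each $N\ge2$ there are polynomials $P(t)=te+O(t^2)$ and $R(t)=t-\eta t^2+O(t^3)$ such that

$$\Psi(P(t))=P(R(t))+O(t^{N+1}). \tag{5.4}$$

Indeed, comparing coefficients of $t^i$ prescribes $(J-I)P_i-R_ie$ in terms of lower coefficients. This equation is solvable because $e$ and the range of $J-I$ span $R^3$. The coefficients are chosen successively, so $\eta$ does not depend on $N$.

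Along the curve, $z=\nu+t+O(t^2)$ and $F=\varphi t^2+O(t^3)$ for some number $\varphi$. We claim that $\varphi>0$ and $\eta>0$.

The function $G\circ\Psi$ vanishes on the regular surface $F=0$, and its differential at $T_*$ is $(1+\gamma)\delta F$. Hence $G\circ\Psi=(1+\gamma+O(\|p\|))F$. By (5.4),

$$G(P(t))=(1+\gamma)\varphi t^2+O(t^3).$$

Inequality (2.4), applied to $T$ and $e_3$, gives $h^2+l^2\le8z-(z-\nu)^2$. Therefore

$$F+G=\frac{c^2}4(8z-h^2-l^2)+\Big(l-\frac{ch}2\Big)^2+\Big(h-\frac{cl}2\Big)^2\ge\frac{c^2}4(z-\nu)^2.$$

Comparing terms of order $t^2$ gives $(2+\gamma)\varphi\ge1$. Next, $z^+-z=-2h\theta+O(\theta^2)$ by (5.2). Along the curve this equals $-\varphi t^2/(1+\nu)+O(t^3)$, while by (5.4) it equals $-\eta t^2+O(t^3)$. So $\eta=\varphi/(1+\nu)>0$, as claimed.

*A true orbit.* Let $t_{k+1}=R(t_k)$ with $t_0>0$ small. Then $t_k\downarrow0$ and $1/t_{k+1}-1/t_k\to\eta$, so $kt_k\to1/\eta$.

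Since $J$ is diagonalizable with eigenvalues of modulus at least 1, there is a norm in which $\|J^{-1}\|\le1$. For large $k$, on the ball $\|p\|\le2\|e\|/(\eta k)$, the local inverse of $\Psi$ has Lipschitz constant at most $1+C/k$. Here $C$ does not depend on $N$. Fix $N>\max\{C+1,3\}$, and let $\mathcal K_k$ be the closed ball with centre $P(t_k)$ and radius $k^{1-N}$. For large $k$ and $p\in\mathcal K_{k+1}$, (5.4) gives

$$\|\Psi^{-1}(p)-P(t_k)\|\le\Big(1+\frac Ck\Big)\Big((k+1)^{1-N}+O(k^{-N-1})\Big)\le k^{1-N}.$$

For large $k_0$, the nonempty compact sets $\Psi^{-j}(\mathcal K_{k_0+j})$, $j\ge0$, are thus nested. The orbit of a common point lies in $\mathcal K_k$ at every time $k\geq k_0$. Along this orbit,

$$F=\varphi t_k^2+O(k^{-3}),\qquad\theta=O(k^{-2}).$$

So $F>0$ eventually, and a sufficiently late tail is the required orbit. ■

Adding $\frac\mu2\sum_{i>3}\xi_i^2$, and starting the new variables at zero, extends Theorem 5.1 to every $n\ge3$. Together with Theorem 4.1, this proves the equivalence stated in the Introduction.

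The orbit just constructed is delicate. With a wider spectrum, failure is stable under perturbations and needs no nonquadratic part.

**Theorem 5.2.** *Let $\omega=1$, $x_0=0$ and*

$$f(\xi)=\tfrac12\big(\tfrac43\xi_1-\xi_2\big)^2+\tfrac12\big(\tfrac53\xi_2+2\xi_3\big)^2+\tfrac12M^2\xi_3^2-\xi_1. \tag{5.5}$$

*For every sufficiently large $M$, TTEX with exact line searches generates only descent directions and converges to a point $\bar x$ with $\|\nabla f(\bar x)\|>\frac12\|g_0\|$. For each such $M$, the same holds for all quadratics and starting points sufficiently close to these.*

**Proof.** Translate the minimizer to the origin. The Hessian is the tridiagonal matrix $A=W^TW$, with $W$ as below, and $g_0=-e_1$. The frame at $x_2$ is therefore $W^{-1}$, and the state is $T=WW^T$:

$$W=\begin{pmatrix}4/3&-1&0\\0&5/3&2\\0&0&M\end{pmatrix},\qquad T=\begin{pmatrix}25/9&-5/3&0\\-5/3&61/9&2M\\0&2M&M^2\end{pmatrix}.$$

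Minimizing (5.5) over $\xi_1,\xi_2$ with $\xi_3=0$ gives $\|g_2\|=9/10$.

Put $\varepsilon=1/M$. Let $\hat T$ be $T$ with $h,l,z$ replaced by $\hat h=\varepsilon h$, $\hat l=\varepsilon l$, $\hat z=\varepsilon^2z$. Then $\hat F=\varepsilon^2F$ and $\hat G=\varepsilon^2G$ are given by (5.1) in the new variables, and

$$\tan\theta=\varepsilon t,\qquad t=\frac{\hat F}{\hat l\,\big(\hat h\hat l-(\hat z-\varepsilon^2)c\big)}.$$

The initial $\hat T$ does not depend on $\varepsilon$. In these variables (5.2) extends smoothly to $\varepsilon=0$, where it gives

$$c^+=c+t\hat l,\qquad\hat h^+=\hat l,\qquad\hat l^+=\hat h+t\hat z,\qquad\hat z^+=\hat z,$$

and interchanges $T_{11}-\hat h^2/\hat z$ with $T_{22}-\hat l^2/\hat z$.

*The orbit for $\varepsilon=0$.* The last two quantities both remain equal to $25/9$. Also $\hat z=1$ and $\hat h\hat l-c=5/3$ throughout. Hence $\hat F=\hat l^2-\frac53c$ and $\hat G=\hat h^2-\frac53c$. Substitution gives

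$$\hat l^+=\frac35\hat l+\frac5{3\hat l},\qquad\hat F=\frac53\hat l\,(\hat l^+-\hat h),$$

$$\hat G^+=0,\qquad\hat F^+=\hat G+\Big(\frac{3(2\hat h+t)}{5\hat l}-1\Big)\hat F. \tag{5.6}$$

The map $\hat l\mapsto\hat l^+$ is increasing on $[2,5/\sqrt6]$. It fixes the right end point and moves all other points to the right. Starting from $(\hat h,\hat l)=(0,2)$, the values $\hat l$ therefore increase strictly to $5/\sqrt6$. So $\hat F>0$ at every step. The orbit tends to a matrix $\hat T_\infty$ that has $\hat F=0$ and is invariant under the interchange of indices.

*An open trapping set.* The update is smooth in $(\hat T,\varepsilon,t)$ and reduces to the interchange when $t=0$. Moreover $t$ is a smooth multiple of $\hat F$. Thus, near $(\hat T_\infty,0)$,

$$\hat G^+=\mathcal A\hat F,\qquad\hat F^+=\hat G+\mathcal B\hat F,\qquad\|\hat T^+-\hat T_\infty\|\le\|\hat T-\hat T_\infty\|+C|\hat F|,$$

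in the Frobenius norm, with continuous functions $\mathcal A,\mathcal B$. By (5.6), their values at $(\hat T_\infty,0)$ are $0$ and $1/5$.

Choose $0<\delta<1/2$ so that these relations hold, with $|\mathcal A|\le1/200$ and $|\mathcal B-1/5|\le1/20$, whenever $\|\hat T-\hat T_\infty\|\le\delta$ and $0\le\varepsilon\le\delta$. On the open set

$$\mathcal O=\big\{\hat T:\ |\hat G|<\hat F/10,\ \ \|\hat T-\hat T_\infty\|+2C\hat F<\delta\big\}$$

we then have $\hat F/20<\hat F^+<\hat F/2$ and $|\hat G^+|\le\hat F/200<\hat F^+/10$. So $\mathcal O$ is invariant, and in it $\hat F$ stays positive and decreases geometrically.

The orbit for $\varepsilon=0$ enters $\mathcal O$ after finitely many steps. By continuity, so do all orbits with small $\varepsilon$ and nearby initial data, with $\hat F>0$ on the way. For these orbits $\sum|\theta_k|=O(\varepsilon)$, and Proposition 5.1 applies.

Finally, $\|g_k\|^2=2q(x_k)z_k$. The limit of $\|g_k\|^2/\|g_2\|^2$ is therefore at least $(1-\delta)(1-O(\varepsilon^2))/\hat z_2$. For (5.5) we have $\hat z_2=1$, $\|g_2\|=9/10$ and $\|g_0\|=1$, which gives the gradient bound. These quantities and the state at $x_2$ depend continuously on the problem data, which proves the last assertion. ■

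If uphill directions are reversed, as in Step 3, then neither a large condition number nor a special starting point is needed.

**Theorem 5.3.** *Let $A$ have eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$ with $2\lambda_2>\lambda_1+\lambda_3$. For almost every $x_0\in R^3$ there is $\omega_0>0$ such that, for $0<\omega<\omega_0$, TTEX with exact line searches on $q$ converges to a point $\bar x\ne0$. Moreover,*

$$q(\bar x)=(1-O(\omega))\,q(x_3)\qquad(\omega\to0).$$

*Equivalently, for $\omega=1$ and almost every $x_0$, the method fails on all sufficiently large multiples of $q$.*

**Proof.** Now put $\hat c=c/\omega$, $\hat F=F/\omega$ and $\hat G=G/\omega$. Then

$$\hat F=l^2-\hat chl+\omega z\hat c^2,\qquad Y:=l^2-h^2=\hat F-\hat G.$$

*The start.* For almost every $x_0$, the vector $g_0$ is cyclic. At $x_2$ we then have $h=0$ and $c\ne0$, and we may take $l>0$. Here $F>0$ and

$$\tan\theta=-\frac{zc^2+\omega l^2}{cl(z-\omega)}.$$

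With $\beta=(c^2+l^2)^{1/2}$, (5.2) shows that the state at $x_3$ satisfies

$$(\hat c^+,h^+,l^+)=\Big(-\frac{l\beta}{cz},\ \ \beta,\ \ -\frac{cl(z-T_{11})}{\beta^2}\Big)+O(\omega).$$

So $\hat c$ is bounded at $x_3$, and $h,l,Y,\hat F$ have nonzero limits there, provided that at $x_2$

$$z\ne T_{11},\qquad c^2l^2(z-T_{11})^2\ne\beta^6,\qquad c^2z(z-T_{11})\ne\beta^4. \tag{5.7}$$

Both sides of each condition are rational functions of $x_0$. Every matrix $T$ with $h=0$, $cl\ne0$ and the spectrum of $A$ occurs at $x_2$: choose a frame for it and take $g_0=u$. By the implicit function theorem, such matrices exist near $\operatorname{diag}(\lambda_i)$ with $c=l>0$ arbitrarily small, and these satisfy (5.7). Hence (5.7) holds for almost every $x_0$.

*Two steps.* The following estimates are uniform as long as $1/h$, $1/l$ and $\hat c$ stay bounded. We have $E=hl^2+O(\omega)$ and $\theta=O(\omega|\hat F|)$. By (5.2),

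$$\hat c^+=\hat c+\frac{\hat F}{hl}+O(\omega|\hat F|)=\frac lh+O(\omega),$$

$$\hat G^+=O(\omega|\hat F|),\qquad\hat F^+=\hat G-\hat F+O(\omega|\hat F|).$$

The first relation keeps $\hat c$ bounded. At $x_4$ we have $\hat G=O(\omega)$, while $\hat F=Y+\hat G$ is bounded away from zero. Whenever $|\hat G|\le|\hat F|/2$, the last two relations give $|\hat F^+|\ge|\hat F|/3$ and $\hat G^+=O(\omega|\hat F^+|)$. By induction, from $x_4$ on,

$$\hat F=(1+O(\omega))Y\ne0,\qquad\theta=(1+O(\omega))\frac{\omega Y}{hl^2}.$$

The next angle is $-(1+O(\omega))\,\omega Y/(lh^2)$. Applying (5.2) twice, we find that $Z=(T_{11},z,T_{22},h,l)$ changes according to

$$Z^{++}=Z+\frac{\omega Y}{h^2l^2}\,\mathcal T(Z)+O(\omega^2|Y|), \tag{5.8}$$

where

$$\mathcal T(Z)=\big(2h^2,\ \ 2l^2-2h^2,\ \ -2l^2,\ \ h(z-T_{11}),\ \ l(T_{22}-z)\big).$$

*The limiting flow.* The field $\mathcal T$ is the Toda field of the tridiagonal matrix with diagonal $(T_{11},z,T_{22})$ and off-diagonal $(h,l)$. At the limiting initial point this matrix has the spectrum of $A$, because $c\to0$.

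We use Moser's theorem [8]. If $hl\ne0$, the solution of $dZ/d\tau=\mathcal T(Z)$ exists for all $\tau$, preserves the spectrum and keeps $hl\ne0$. Its diagonal tends to the eigenvalues in decreasing order as $\tau\to+\infty$, and in increasing order as $\tau\to-\infty$. In particular $z\to\lambda_2$ at both ends, and

$$\frac d{d\tau}\log\Big|\frac lh\Big|=\operatorname{tr}A-3z\ \longrightarrow\ \lambda_1+\lambda_3-2\lambda_2<0.$$

Thus $Y>0$ near $\tau=-\infty$ and $Y<0$ near $\tau=+\infty$.

The flow $\dot Z=Y\mathcal T(Z)/(h^2l^2)$ moves along this Toda orbit in the direction given by the sign of $Y$. It starts where $Y\ne0$. So it converges to a point $Z_\infty$ of the orbit with $Y=0$ and $\operatorname{tr}A-3z\le0$.

The last inequality is strict. Otherwise $h^2=l^2$ and $T_{11}+T_{22}=2z$, whence

$$\det(T-zI)=-h^2(T_{22}-z)-l^2(T_{11}-z)=0.$$

Then $\operatorname{tr}A/3$ would be an eigenvalue, necessarily $\lambda_2$, contrary to the hypothesis.

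*Trapping.* The derivative of $Y$ along $\mathcal T$ at $Z_\infty$ is $2l^2(\operatorname{tr}A-3z)<0$. By (5.8), in a fixed neighbourhood of $Z_\infty$ and for small $\omega$,

$$|Y^{++}|\le(1-C_1\omega)|Y|,\qquad\|Z^{++}-Z\|\le C_2\omega|Y|,$$

with constants $C_1,C_2>0$. A small sublevel set of $\|Z-Z_\infty\|+(C_2/C_1)|Y|$ is therefore invariant, and it does not depend on $\omega$.

The limiting flow enters the interior of this set in finite time, along a compact arc on which $hl\ne0$. Relation (5.8) is Euler's method for the flow, with step $\omega$ and local error $O(\omega^2)$. By the discrete Gronwall inequality, the double steps follow the arc within $O(\omega)$. This preserves the bounds on $1/h$ and $1/l$, and the invariant set is reached after $O(1/\omega)$ steps. Thereafter $Y$ decreases geometrically.

Hence $\sum|\theta_k|<\infty$ and $\sum_{k\ge3}\theta_k^2=O(\omega)$. Proposition 5.1 completes the proof. ■

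**Remark 5.1.** With $\omega=1$ and exact line searches, TTSCAL reduces to the Hestenes-Stiefel method [2, (2.15)]. It therefore solves every quadratic above in at most three steps. On these problems the estimated curvatures give termination, and the true curvatures give failure.

**Remark 5.2.** In Theorem 5.2 the directions are bounded and downhill, consecutive directions are conjugate, and the steps satisfy the strong Wolfe conditions. These properties alone therefore do not imply convergence of a method of the form (1.2). In particular, the two-term criterion quoted in [2, Proposition 4.3] does not extend to arbitrary three-term directions. Our examples do not show that TTSCAL itself diverges.

## 6. Conclusions

The guarantees claimed for the two-parameter model do not carry over in general to exact curvature. Without Powell's restart test, and in three or more variables, the exact model gives a convergent method on $\mathcal F(\mu,L)$ precisely when $\omega>(\sqrt L-\sqrt\mu)^2/8$. No fixed $\omega$, including $\omega=1$, is safe for all uniformly convex functions, or even for all strictly convex quadratics. Convergence is restored by Powell's test, or by scaling $\omega$ with the Hessian. The latter amounts to scaling the frozen coefficient of the gradient.
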